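\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Nearly-Linear Time Private Hypothesis Selection\\ with the Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{hypothesis selection}, we receive $n$ candidate distributions and samples from an unknown one, and we must pick a candidate that is almost as close to it as the best candidate is. Aliakbarpour, Shi, Stevens, and Wang (NeurIPS 2025) proved that the optimal approximation factor $\alpha=3$ can be reached under pure differential privacy, with a number of samples polylogarithmic in $n$ and a running time nearly linear in $n$.

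We give a much shorter proof of their theorem by means of a different algorithm, a single multiplicative weights loop for an antisymmetric game. Privacy is checked directly from the definition. Accuracy follows from Markov's inequality, because the total weight is a martingale. The proof works in the same access model and improves both the sample complexity and the running time.
\end{abstract}

\section{Introduction}

Choosing among several models of a dataset is a basic step in statistical inference. When the data describe people, the choice should reveal little about any one of them, a requirement that \emph{differential privacy} (DP) makes precise~\cite{DMNS06}. In \emph{hypothesis selection}, the models are $n$ known distributions and the data are i.i.d.\ samples from an unknown distribution $P$. An algorithm is judged by \textbf{i)} how many samples it draws, \textbf{ii)} how long it runs, and \textbf{iii)} the factor $\alpha$ by which its output may be farther from $P$ than the best model is. No factor below $3$ is possible with a sample size independent of the domain~\cite{BKM19,AACS26}.

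The private algorithms of Bun et al.~\cite{BKSW19} and Aden-Ali et al.~\cite{AAK21} take time quadratic in $n$. Bun et al.\ asked for nearly-linear time, and Aliakbarpour, Shi, Stevens, and Wang~\cite{ASSW25} achieved it with $\alpha=3$. Each round of their algorithm draws a list of hypotheses from the exponential mechanism, scores every hypothesis by a quantile over this list, and searches the scores with the sparse vector technique. Their proof bounds the sensitivity and the accuracy of the scores, analyzes the search, shows that the loop stops early, and then solves six coupled constraints on the parameters.

We show that the lists, the scores, the search, and the stopping rule can all be removed. It is enough to draw one hypothesis per round and to update the weights.

\subsection{Problem setup}\label{sec:setup}

The class $\HH=\{H_1,\dots,H_n\}$ consists of public distributions on a domain $\XX$, and $H_i(\omega)$ is the density of $H_i$ at $\omega\in\XX$. We assume $n\ge2$, since otherwise there is nothing to select. Put $\OPT=\min_i\tv{H_i-P}$. As in~\cite{DL01,ASSW25}, each of the following takes unit time:
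\begin{enumerate}
\item drawing a sample from $P$;
\item testing whether $H_i(\omega)<H_j(\omega)$, for given $i$, $j$, and $\omega$;
\item obtaining the mass $H_i(S_{i,j})$ of a Scheff\'e set (see Section~\ref{sec:notation}).
\end{enumerate}
Arithmetic operations and uniform random draws also take unit time.

\begin{definition}[\cite{ASSW25}]
An \emph{$(\alpha,\eps,\beta,\sigma)$-proper learner} is an algorithm that is $\eps$-differentially private with respect to its samples (Definition~\ref{def:dp}) and that, for every $\HH$ and $P$, returns some $\hat H\in\HH$ with
\[
\Pr\bigl[\tv{\hat H-P}\le\alpha\cdot\OPT+\sigma\bigr]\ge1-\beta .
\]
\end{definition}

\subsection{Our result}

For all $\eps,\beta,\sigma\in(0,1)$, the main theorem of~\cite{ASSW25} provides a $(3,\eps,\beta,\sigma)$-proper learner that uses
\begin{equation}\label{eq:source}
O\!\left(\frac{\log^3(n/\beta)}{\beta^2\sigma^2\eps}\right)\text{ samples and }
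O\!\left(\min\left\{\frac{n\log^5(n/\beta)}{\beta^4\sigma^3\eps},\ \frac{n^2\log^4(n/\beta)}{\beta^3\sigma^2\eps}\right\}\right)\text{ time.}
\end{equation}
We prove this for the whole range of parameters, with a new learner in place of theirs.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} is a $(3,\eps,\beta,\sigma)$-proper learner that meets the bounds in~\eqref{eq:source}. It needs only $O(\log^2(n/\beta)/(\beta^2\sigma^2\eps))$ samples and $\tilde O(n/(\beta^3\sigma^3\eps))$ time.
\end{theorem}

Table~\ref{tbl:results} gives the sharper form of these bounds. The only outside results used in the proof are the inequalities of Markov and Hoeffding.

\begin{table}[t]
\centering
\caption{Private hypothesis selection with the optimal factor, for constant $\beta$}\label{tbl:results}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Result} & $\alpha$ & \textbf{Samples $(s)$} & \textbf{Time}\\
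\midrule
\cite{AAK21} & $3$ & $O\bigl(\frac{\log n}{\sigma^2}+\frac{\log n}{\sigma\eps}\bigr)$ & $O(n^2s)$\\[4pt]
\cite{ASSW25} & $3$ & $O\bigl(\frac{\log^3 n}{\sigma^2\eps}\bigr)$ & $O\bigl(ns\cdot\frac{\log^2n}{\sigma}\bigr)$\\[4pt]
This work & $3$ & $O\bigl(\frac{\log n}{\sigma^2}+\frac{\log^2(n/\sigma)}{\sigma\eps}\bigr)$ & $O\bigl(ns\cdot\log\frac n\sigma\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Open directions:}
Two questions are raised in~\cite{ASSW25}. The first is whether nearly-linear time is compatible with the sample complexity of~\cite{AAK21}. For constant $\beta$, our bound matches that complexity up to logarithmic factors in the second term. The second is whether the dependence on $1/\beta$ can be made logarithmic. Ours is still polynomial.

\subsection{Related work}

The factor $3$ comes from the minimum distance estimate~\cite{Yat85,DL01}. We use it in the form due to Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08}. Without privacy, Aliakbarpour, Bun, and Smith~\cite{ABS24} first reached this factor in nearly-linear time. Aamand et al.~\cite{AACS26} gave faster algorithms that compare semi-distances with a threshold, as we do, including one for known $\OPT$.

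More recently, Zou~\cite{Zou26} and Aamand et al.~\cite{AACSSZ26} obtained the factor $3$ in time $O(n\log(n/\beta)/\sigma^2)$ by combining multiplicative weights with pointwise weighted medians of the densities. The latter paper and Kale, Shaeiri, and Talwar~\cite{KST26} obtain the factor $2$ for improper learning by related methods. These theorems carry no privacy guarantee, and their algorithms draw samples from the hypotheses, which the model of Section~\ref{sec:setup} does not provide. Zou's analysis, like ours, bounds a single weight by a conserved total.

With privacy, the closest work is~\cite{ASSW25}. From it we keep the ideas of sampling from an evolving distribution over hypotheses and of comparing the normalizing constant with the weight of the best hypothesis. A later paper~\cite{Fast26} reports near-optimal private rates in nearly-linear time, with an agnostic extension, using a loss built from a small set of strong hypotheses. We know that paper only through its abstract, which does not state an approximation factor, so we claim no priority for our improved rate.

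Our loop is a variant of the randomized self-play method of Grigoriadis and Khachiyan~\cite{GK95} for antisymmetric games, and the cancellation in Lemma~\ref{lem:weight} is theirs. The linear update and its analysis through $\log(1+z)\ge z-z^2$ are standard~\cite{CMS07,AHK12}. A draw from multiplicative weights is an instance of the exponential mechanism~\cite{MT07}, a fact used to solve games privately in~\cite{HRU13,GGHRW14}. Our contribution is the game in~\eqref{eq:game} and the rule for choosing the output. Together they give a high-probability guarantee without a search for $\OPT$.

\section{Preliminaries}

\subsection{Notation and basic concepts}\label{sec:notation}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\clip(z)=\min\{1,\max\{0,z\}\}$. The sign function has $\sgn(0)=0$. The total variation distance is $\tv{P_1-P_2}=\sup_S|P_1(S)-P_2(S)|$. The dataset $D$ consists of $s$ samples, and $\hat P(S)$ is the fraction of them that lie in $S$.

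\paragraph{Scheff\'e sets:}
For $i\le j$, let $S_{i,j}=S_{j,i}=\{\omega\in\XX: H_i(\omega)<H_j(\omega)\}$. This set attains the distance between the two hypotheses: $\tv{H_i-H_j}=|H_i(S_{i,j})-H_j(S_{i,j})|$.

\paragraph{Empirical semi-distances:}
In the notation of~\cite{ABS24,ASSW25}, let
\[
\hat w_i(H_j)=|H_j(S_{i,j})-\hat P(S_{i,j})|\in[0,1].
\]
This number can be computed in $O(s)$ time. Replacing one sample changes it by at most $1/s$.

\paragraph{Optimal hypothesis:}
Fix an index $i^*$, not depending on $D$, with $\tv{H_{i^*}-P}=\OPT$. We write $W^*=\max_{j\in[n]}\hat w_j(H_{i^*})$.

\subsection{Background: minimum distance estimate}

The following classical argument~\cite{DL01,MS08} reduces our task to finding a hypothesis $H_j$ for which $\hat w_{i^*}(H_j)$ is not much larger than $W^*$.

\begin{lemma}\label{lem:mde}
Let $\gamma>0$ and $s\ge\log(8n/\beta)/(2\gamma^2)$. With probability at least $1-\beta/4$ over $D$, every $j$ with $\hat w_{i^*}(H_j)\le W^*+2\gamma$ satisfies $\tv{H_j-P}\le3\,\OPT+4\gamma$.
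\end{lemma}

\begin{proof}
For a fixed set $S$, Hoeffding's inequality~\cite{Hoe63} gives $\Pr[|\hat P(S)-P(S)|>\gamma]\le2e^{-2s\gamma^2}\le\beta/(4n)$. So with probability at least $1-\beta/4$, the measures $\hat P$ and $P$ differ by at most $\gamma$ on all $n$ sets $S_{i^*,j}$, and hence $W^*\le\OPT+\gamma$. For $j$ as in the statement, the triangle inequality through $\hat P(S_{i^*,j})$ then gives
\[
\tv{H_j-H_{i^*}}\le\hat w_{i^*}(H_j)+\hat w_j(H_{i^*})\le2W^*+2\gamma\le2\,\OPT+4\gamma .
\]
Adding $\tv{H_{i^*}-P}=\OPT$ completes the proof.
\end{proof}

\subsection{Background: differential privacy}

\begin{definition}[Pure differential privacy~\cite{DMNS06}]\label{def:dp}
Two datasets of size $s$ are \emph{neighbors} if they differ in one entry. An algorithm $\mathcal A$ is \emph{$\eps$-differentially private} if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and all sets $E$ of outputs.
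\end{definition}

\section{Private Hypothesis Selection Algorithm}

\subsection{Overview of our algorithm}

A \emph{claim} is a pair $(j,b)$, read as ``every semi-distance $\hat w_i(H_j)$ is at most $b$.'' We call $b$ its \emph{level}. A hypothesis $H_i$ refutes this claim if $\hat w_i(H_j)$ exceeds $b$. We want a claim whose level is at most about $W^*$ and which $H_{i^*}$ does not refute by much.

Claims play a game against one another, with two kinds of payment. A claim pays up to $1/4$ when the hypothesis of its opponent refutes it. In addition, the claim with the higher level pays a small fee $\eta$ to the other. Formally, for claims $x=(i,a)$ and $y=(j,b)$, the gain $g(x,y)$ of $x$ against $y$ is given by
\begin{equation}\label{eq:game}
r(x,y)=\clip\!\left(\frac{\hat w_i(H_j)-b}{\gamma}\right),
\qquad
g(x,y)=\frac{r(x,y)-r(y,x)}{4}+\eta\sgn(b-a),
\end{equation}
where $\gamma=\sigma/4$ and $\eta=\beta/100$. Note that
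\begin{equation}\label{eq:anti}
g(x,y)=-g(y,x)\qquad\text{and}\qquad|g(x,y)|\le\tfrac12 .
\end{equation}

Each round draws one claim $y$ in proportion to its weight, and multiplies the weight of every claim $x$ by $1+g(x,y)$. By antisymmetry the expected total weight never changes, so no claim is likely to gain much. Now consider the true claim about $H_{i^*}$ with the lowest level. It is never refuted, so it loses at most $\eta$ per round. It collects the fee from every drawn claim of a higher level, and a much larger sum from every drawn claim that it clearly refutes. It follows that at most three quarters of the drawn claims have a higher level, and that only an $O(\eta)$ fraction are clearly refuted. A random claim from the lowest quarter is therefore likely to be what we want.

\paragraph{Enforcing privacy:}
The data enter only through $r$, which rises linearly over an interval of length $\gamma$. One sample therefore has little effect on any weight, and the draws supply all the randomness that privacy requires.

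\subsection{Algorithm}

Algorithm~\ref{alg:main} gives the full procedure. By~\eqref{eq:anti}, all of its weights stay positive.

\begin{algorithm}[ht]
\caption{Private hypothesis selection by self-play}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Select-By-Self-Play}{$\HH,\eps,\beta,\sigma$}
\State $\gamma\gets\sigma/4$, \quad $\eta\gets\beta/100$
\State $\CC\gets[n]\times\{0,\gamma,2\gamma,\dots,\lceil1/\gamma\rceil\gamma\}$, \quad $N\gets|\CC|$ \Comment{the claims}
\State $T\gets4\lceil\log(4N/\beta)/\eta\rceil$, \quad $s\gets\lceil\log(8n/\beta)/(2\gamma^2)+T^2/(\gamma\eps)\rceil$
\State Draw a dataset $D$ of $s$ samples from $P$, and set $u_0(x)\gets1$ for all $x\in\CC$
\For{$t=1,\dots,T$}
  \State Draw $y_t=(j_t,b_t)\in\CC$ with probability proportional to $u_{t-1}(y_t)$
  \State $u_t(x)\gets u_{t-1}(x)\,\bigl(1+g(x,y_t)\bigr)$ for all $x\in\CC$ \Comment{$g$ is defined in~\eqref{eq:game}}
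\EndFor
\State $I\gets$ the $T/4$ rounds $t$ with the smallest levels $b_t$, with ties broken by $t$
\State \Return $\hat H=H_{j_\tau}$ for a uniformly random $\tau\in I$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\eps,\beta,\sigma\in(0,1)$, Algorithm~\ref{alg:main} is a $(3,\eps,\beta,\sigma)$-proper learner. Its sample complexity and worst-case running time are
\[
s=O\!\left(\frac{\log(n/\beta)}{\sigma^2}+\frac{\log^2(n/(\beta\sigma))}{\beta^2\sigma\eps}\right)
\qquad\text{and}\qquad
O\!\left(ns\cdot\min\left\{\frac{\log(n/(\beta\sigma))}{\beta},\,n\right\}\right).
\]
Both are within the bounds in~\eqref{eq:source}.
\end{theorem}

We prove privacy in Section~\ref{sec:privacy}, accuracy and the sample bound in Section~\ref{sec:correct}, and the time bound in Section~\ref{sec:time}. Throughout, $Z_t=\sum_{x\in\CC}u_t(x)$ denotes the total weight.

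\section{Proof of Privacy of Algorithm~\ref{alg:main}}\label{sec:privacy}

\begin{lemma}\label{lem:privacy}
The sequence $(y_1,\dots,y_T)$, and hence the output $\hat H$, is $\eps$-differentially private.
\end{lemma}

\begin{proof}
Fix a sequence $(y_1,\dots,y_T)\in\CC^T$. It is drawn with probability $\prod_{t=1}^Tu_{t-1}(y_t)/Z_{t-1}$, where the weights are computed along this sequence.

Replace $D$ by a neighbor. Each value of $r$ moves by at most $1/(\gamma s)$, so each value of $g$ moves by at most $1/(2\gamma s)$. Since $1+g\ge1/2$, each term $1+g$ changes by a factor of at most $1+1/(\gamma s)\le e^{1/(\gamma s)}$ in either direction. Thus every weight $u_{t-1}(x)$, and also their sum $Z_{t-1}$, changes by a factor of at most $e^{(t-1)/(\gamma s)}$. The probability of the sequence changes by a factor of at most
\[
\prod_{t=1}^Te^{2(t-1)/(\gamma s)}\le e^{T^2/(\gamma s)}\le e^\eps .
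\]
Given the sequence, the law of $\hat H$ does not depend on $D$. Summing over sequences gives the same bound for $\hat H$.
\end{proof}

\section{Proof of Correctness of Algorithm~\ref{alg:main}}\label{sec:correct}

In the next two lemmas the dataset $D$ is fixed and arbitrary, and probabilities refer to the random choices of the algorithm.

\subsection{Total weight stays small}

\begin{lemma}\label{lem:weight}
With probability at least $1-\beta/4$, we have $\log Z_T\le\eta T/4$.
\end{lemma}

\begin{proof}
Because $g$ is antisymmetric,
\[
\E[Z_t-Z_{t-1}\mid y_1,\dots,y_{t-1}]=\frac1{Z_{t-1}}\sum_{x,y\in\CC}u_{t-1}(x)\,u_{t-1}(y)\,g(x,y)=0 .
\]
So $\E[Z_T]=Z_0=N$. By Markov's inequality, $Z_T\le4N/\beta$ with probability at least $1-\beta/4$. Finally, $\log(4N/\beta)\le\eta T/4$ by the choice of $T$.
\end{proof}

\subsection{Algorithm outputs a valid hypothesis}

\begin{lemma}\label{lem:valid}
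With probability at least $1-3\beta/4$, we have $\hat w_{i^*}(\hat H)\le W^*+2\gamma$.
\end{lemma}

\begin{proof}
Let $a^*$ be the smallest level with $a^*\ge W^*$, so that $a^*\le W^*+\gamma$, and let $x^*=(i^*,a^*)$. By the definition of $W^*$, we have $r(y,x^*)=0$ for every claim $y$. Writing $r_t=r(x^*,y_t)\in[0,1]$, the gain of $x^*$ in round $t$ is therefore
\[
g_t=g(x^*,y_t)=\frac{r_t}4+\eta\sgn(b_t-a^*),
\qquad\text{and}\qquad
g_t^2\le\frac{r_t^2}8+2\eta^2\le\frac{r_t}8+\frac\eta4 .
\]
Let $R=\sum_tr_t$, and let $h$ be the number of rounds with $b_t>a^*$. Then $\sum_t\sgn(b_t-a^*)\ge2h-T$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\log Z_T\ \ge\ \log u_T(x^*)\ \ge\ \sum_{t=1}^T(g_t-g_t^2)\ \ge\ \frac R8+\eta(2h-T)-\frac{\eta T}4 .
\]
Fix a sequence $y_1,\dots,y_T$ for which the event of Lemma~\ref{lem:weight} holds. The last display then gives
\begin{equation}\label{eq:key}
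\frac R8+2\eta h\ \le\ \frac32\,\eta T .
\end{equation}
Both terms on the left of~\eqref{eq:key} are nonnegative, so we can bound each separately.
\begin{enumerate}
\item We have $h\le3T/4$. So at least $T/4$ rounds have $b_t\le a^*$, and hence every round in $I$ does.
\item We have $R\le12\eta T$. So at most $12\eta T$ rounds have $r_t=1$, and $\tau$ is one of them with probability at most $12\eta T/|I|=48\eta\le\beta/2$.
\end{enumerate}
Thus, except with probability $\beta/4+\beta/2$, we have both $b_\tau\le a^*$ and $r_\tau<1$. In that case the definition of $r$ gives
\[
\hat w_{i^*}(H_{j_\tau})<b_\tau+\gamma\le a^*+\gamma\le W^*+2\gamma .\qedhere
\]
\end{proof}

\subsection{Overall correctness}

Lemma~\ref{lem:valid} holds for every dataset, and $s$ is large enough for Lemma~\ref{lem:mde}. By a union bound, both conclusions hold with probability at least $1-\beta$. When they do,
\[
\tv{\hat H-P}\le3\,\OPT+4\gamma=3\,\OPT+\sigma .
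\]

\subsection{Sample complexity}

Since $N\le6n/\sigma$, we have $T=O(\log(n/(\beta\sigma))/\beta)$. This gives the bound on $s$ in Theorem~\ref{thm:main}. To compare it with~\eqref{eq:source}, note that $\log(1/\sigma)\le1/\sqrt\sigma$ and $\log(n/\beta)\ge\log2$. Hence
\begin{equation}\label{eq:crude}
T=O\!\left(\frac{\log(n/\beta)}{\beta\sqrt\sigma}\right)
\qquad\text{and}\qquad
s=O\!\left(\frac{\log^2(n/\beta)}{\beta^2\sigma^2\eps}\right).
\end{equation}

\section{Proof of Time Complexity of Algorithm~\ref{alg:main}}\label{sec:time}

\begin{lemma}\label{lem:time}
Every run of Algorithm~\ref{alg:main} finishes in $O(ns\cdot\min\{T,n\})$ time.
\end{lemma}

\begin{proof}
Round $t$ uses only the semi-distances $\hat w_i(H_{j_t})$ and $\hat w_{j_t}(H_i)$ for $i\in[n]$. We compute and store them, in $O(ns)$ time, when the index $j_t$ is first drawn. This happens at most $\min\{T,n\}$ times. The draws and weight updates take $O(TN)=O(Tn/\gamma)$ time in total, and finding $I$ takes $O(T\log T)$ time. Both are $O(ns)$, because $s\ge T^2/\gamma$.
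\end{proof}

Lemma~\ref{lem:time} gives the running time stated in Theorem~\ref{thm:main}. By~\eqref{eq:crude}, this time is at most
\[
O\!\left(\min\left\{\frac{n\log^3(n/\beta)}{\beta^3\sigma^3\eps},\ \frac{n^2\log^2(n/\beta)}{\beta^2\sigma^2\eps}\right\}\right),
\]
which is within~\eqref{eq:source}. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
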